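# High-Dimensional Calibration from Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds an online forecaster needs to become $\epsilon$-calibrated over a convex set in an arbitrary norm. The known general bounds are exponential in an adversarial complexity measure, such as the rate of online linear optimization. We show that the exponent can be a statistical quantity. Suppose that the outcomes lie in the convex hull of $d$ points, and that $k$ i.i.d. samples estimate the mean of any distribution on these points to accuracy $\epsilon/8$. Then $(\log d/\epsilon)^{O(k)}$ rounds suffice against every adversary. The exponent $O(k)$ is optimal in general.

This yields a trichotomy. For any class of tests and any small fixed accuracy, calibration over $d$ outcomes takes $\Theta(1)$, $(\log d)^{\Theta(1)}$, or $d^{\Theta(1)}$ rounds. The Littlestone and VC dimensions determine which case occurs. For predictive distributions of an ordered outcome in Kolmogorov distance, we obtain the nearly tight bound $(\log d)^{\widetilde\Theta(1/\epsilon)}$. Forecasters that do not use the norm, including TreeCal and the harmonic forecaster, need $\Omega(d)$ rounds for this problem.

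## 1 Introduction

A forecaster who publishes a distribution for tomorrow's price is *calibrated* if, on the days when it publishes $p$, the observed prices are distributed approximately as $p$. Foster and Vohra [FV98] showed that calibration is achievable even when the outcomes are adversarial. With $d$ possible outcomes, however, the classical algorithms need a number of rounds exponential in $d$.

Peng [Pen25] reduced this number to $d^{\widetilde O(1/\epsilon^2)}$. Fishelson, Golowich, Mohri, and Schneider [FGMS25] then asked what governs calibration over an arbitrary convex set in an arbitrary norm. Their algorithm TreeCal needs $\exp(\widetilde O(\rho/\epsilon^2))$ rounds, where $\sqrt{\rho T}$ is the regret of an associated online linear optimization problem. Fishelson and Mohri [FM26] gave a second general bound, $\exp(O(\gamma/\epsilon))$, where $\gamma$ measures the discrete Hilbert transform in the given geometry. It has the optimal exponent for the simplex and for every $\ell_p$ ball in high dimension [Zou26, Tan27].

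Both algorithms forecast averages of past outcomes, and neither uses the norm. Their success suggests that nothing more is needed. But a price recorded to $b$ bits has $d=2^b$ possible values. Even if error is measured only by comparing distribution functions, these algorithms need $2^{\Omega(b)}$ rounds. We show that $\mathrm{poly}(b)$ rounds suffice at every fixed accuracy, and we determine exactly which classes of tests permit such a saving.

### 1.1 Our results

Our main theorem reduces adversarial calibration to mean estimation from independent samples.

**Theorem 1.1** (Informal restatement of Theorem 3.1). *Let $\mathcal P$ be the convex hull of $d$ points, with diameter at most $1$ in some norm. Suppose that the average of $k$ i.i.d. samples from any distribution on these points is within $\epsilon/8$ of its mean in expectation. Then $\epsilon$-calibration over $\mathcal P$ is achievable in $(\log d/\epsilon)^{O(k)}$ rounds.*

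For a class $\mathcal F$ of $\{0,1\}$-valued tests, measure the distance between distributions by $\|p-p'\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mathbb E_pf-\mathbb E_{p'}f|$. If $\mathcal F$ has VC dimension $v$, then $k=O(v/\epsilon^2)$ regardless of $d$. Together with our lower bounds, this classifies all test classes.

**Theorem 1.2** (Informal restatement of Theorem 3.3). *Fix $\mathcal F$ and a small $\epsilon>0$. In the worst case over sets of $d$ outcomes, the optimal number of rounds is as follows.*

| Class $\mathcal F$ | Rounds |
|---|---|
| Finite Littlestone dimension | $\Theta(1)$ |
| Finite VC dimension, infinite Littlestone dimension | $(\log d)^{\Theta(1)}$ |
| Infinite VC dimension | $d^{\Theta(1)}$ |

The outer rows are essentially known [FGMS25, Pen25, FM26]. The middle row is new. It contains thresholds, and also boxes, balls, and halfspaces in any fixed dimension. We know of no earlier bound for these classes that is better than polynomial in $d$. The same trichotomy holds for all Banach spaces.

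For thresholds, the norm is the Kolmogorov distance. Here we also determine the dependence on $\epsilon$.

**Theorem 1.3** (Informal restatement of Theorems 3.4 and 4.2). *If $\log d\ge\epsilon^{-2}$, then calibration over $d$ ordered outcomes in Kolmogorov distance takes $(\log d)^{\widetilde\Theta(1/\epsilon)}$ rounds.*

By the standard best-response argument [FV97], these forecasts give swap regret at most $2\epsilon T$ to every agent whose payoff for each action has total variation at most $1$ in the outcome. Examples include sellers posting prices and bidders in first-price auctions.

Finally, two features of Theorem 1.1 are unavoidable.

- The exponent must be linear in $k$. Unions of $v$ intervals need $(\log d)^{\Theta(v)}$ rounds at constant accuracy and large $d$ (Theorem 4.2).
- The forecaster must use the norm. If it does not know the order of the outcomes, Kolmogorov calibration needs $d/2$ rounds (Theorem 4.3). The norm-independence of [FGMS25, FM26] therefore has an exponential cost.

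Our algorithm, TreeHedge, rests on three steps.

1. Each forecast is reused on $k$ future intervals of very different lengths. It is calibrated if it predicts the average of the $k$ interval means.
2. At each scale, a copy of Hedge maintains a distribution over outcomes. It is rewarded for outcomes that would have made the forecaster's error *large*. The forecast is the average of the means of these $k$ distributions.
3. The regret guarantees let us replace the actual future, one scale at a time, by independent samples from these distributions. What remains is the error of a $k$-sample mean.

Appendix A gives further related work and the sources of the techniques.

## 2 Setup

Logarithms are natural unless marked otherwise. We assume $d\ge2$ and $0<\epsilon\le1/9$. We write $\Delta(\mathcal Y)$ for the finitely supported distributions on $\mathcal Y$, $\Delta_d$ for $\Delta([d])$, and $\bar q$ for the mean of $q$. Norms may be degenerate.

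### 2.1 Calibration

Let $\mathcal P$ be a convex set of diameter at most $1$. In round $t$, the forecaster announces $\mathbf x_t\in\Delta(\mathcal P)$, and the adversary then chooses $y_t\in\mathcal P$. As in [FGMS25], the calibration error is
$$\mathsf{Cal}_T=\sum_{p\in\mathcal P}\Big\|\sum_{t=1}^T\mathbf x_t(p)(y_t-p)\Big\|.$$
Let $N(\mathcal P,\|\cdot\|,\epsilon)$ be the least $N$ such that, for every $T\ge N$, some forecaster guarantees $\mathbb E\,\mathsf{Cal}_T\le\epsilon T$. Appendix G treats sampled forecasts.

We use two consequences of the triangle inequality. First, giving different labels to equal forecasts, and summing over labels, can only increase the error. Second, a forecaster with error $\delta T_0$ in $T_0$ rounds can be restarted to give
$$\mathsf{Cal}_T\le\delta T+T_0\qquad\text{for all }T.\tag{1}$$

For $\mathcal F\subseteq\{0,1\}^{\mathcal X}$, put $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle f,\mu\rangle|$ and
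$$N_{\mathcal F}(d,\epsilon)=\sup_{S\subseteq\mathcal X,\ |S|\le d}N(\Delta(S),\|\cdot\|_{\mathcal F},\epsilon).$$
The Kolmogorov norm on $\mathbb R^d$ is $\|\mu\|_K=\max_{\theta\in[d]}|\mu([1,\theta])|$. For a Banach space $X$, let $N_X(d,\epsilon)$ be the supremum of $N$ over convex hulls of at most $d$ points in its ball of radius $1/2$.

### 2.2 Regret minimization

We use the standard guarantee for Hedge on a finite set $\mathcal Z$ [CL06, Chapter 2]. Suppose that the gain $g_h:\mathcal Z\to\mathbb R$ has range of length at most $b_h$, where $\sum_hb_h^2\le V$ and $V$ is known. Then Hedge chooses $q_h\in\Delta(\mathcal Z)$ using only $g_1,\dots,g_{h-1}$, and
$$\sum_h\mathbb E_\mu g_h\le\sum_h\mathbb E_{q_h}g_h+\sqrt{V\log|\mathcal Z|/2}\qquad\text{for all }\mu\in\Delta(\mathcal Z).\tag{2}$$
This holds for every sequence of gains. In particular, $g_h$ may depend on $q_h$, and $\mu$ may be chosen afterwards.

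### 2.3 Mean estimation

Define
$$\mathsf{Est}_k(\mathcal Y)=\sup_{q\in\Delta(\mathcal Y)}\ \mathbb E_{z_1,\dots,z_k\sim q}\Big\|\frac1k\sum_{l=1}^kz_l-\bar q\Big\|,$$
where the samples are i.i.d. This also controls samples with different laws.

**Lemma 2.1.** *If $z_l\sim q_l\in\Delta(\mathcal Y)$ are independent, then $\mathbb E\|\frac1k\sum_{l=1}^k(z_l-\bar q_l)\|\le2\,\mathsf{Est}_k(\mathcal Y)$.*

The proof is in Appendix B.

## 3 Main result

### 3.1 Algorithm description

**The tree.** Fix positive integers $k,H$ and $R\ge2$, and let $T=(RH)^k$. A *level-0 block* is a single round. For $l\in[k]$:

- a *level-$l$ segment* consists of $H$ consecutive level-$(l-1)$ blocks;
- a *level-$l$ block* consists of $R$ consecutive level-$l$ segments.

These form nested partitions of $[T]$. Let $J_l(s)$ be the level-$l$ segment containing round $s$. For a level-$l$ segment $J$, let $J^+$ be the next segment in the same level-$l$ block. If $J$ is last in its block, then $J^+$ is the first, and we say that $J$ *wraps around*.

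**The subroutine Decouple.** Its input is a finite set $\mathcal Z$ and a real function $F(q;z_1,\dots,z_k)$ of $q\in\Delta(\mathcal Z)^k$ and $z_l\in\mathcal Z$. When distributions appear in place of some of the $z_l$, we take the expectation over independent samples from them.

Each level-$l$ segment $J$ has a *target* $\mu_J\in\Delta(\mathcal Z)$, supplied by the end of the level-$l$ block containing $J$. Write $\mu_l(s)=\mu_{J_l(s)}$.

Decouple runs a separate copy of Hedge for each level-$l$ segment $J$, with one step for each level-$(l-1)$ block $B\subseteq J$. At the start of $B$, this copy outputs $q_B$, and we set $q_l(s)=q_B$ for all $s\in B$. Thus $q(s)=(q_1(s),\dots,q_k(s))$ is available before round $s$. At the end of $B$, the copy receives the gain
$$g_B(z)=\frac1{|B|}\sum_{s\in B}F\big(q(s);\ \mu_1(s),\dots,\mu_{l-1}(s),\ z,\ q_{l+1}(s),\dots,q_k(s)\big).\tag{3}$$
This gain is available on time: for $j<l$ and $s\in B$, the level-$j$ block containing $s$ lies inside $B$.

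**TreeHedge.** Let $\mathcal P=\operatorname{conv}(\mathcal Y)$ with $\mathcal Y$ finite, and fix $p_0\in\mathcal P$. After seeing $y_t$, choose any $\pi_t\in\Delta(\mathcal Y)$ with mean $y_t$. Put
$$\pi_J^+=\frac1{|J|}\sum_{t\in J^+}\pi_t,\qquad p(q)=\frac1k\sum_{l=1}^k\bar q_l.$$
Run Decouple with
$$\mathcal Z=\mathcal Y,\qquad \mu_J=\pi_J^+,\qquad F(q;z_1,\dots,z_k)=\Big\|\frac1k\sum_{l=1}^kz_l-p(q)\Big\|,$$
and store $p_s=p(q(s))$ in round $s$. In round $t$, announce the distribution of the following random forecast:

1. Choose $l\in[k]$ uniformly.
2. If $J_l(t)$ is first in its level-$l$ block, output $p_0$.
3. Otherwise output $p_s$, where $s$ is uniform in the preceding level-$l$ segment.

### 3.2 Main result

**Theorem 3.1** (Main theorem). *Let $|\mathcal Y|\le d$, and let $\mathcal P=\operatorname{conv}(\mathcal Y)$ have diameter at most $1$. On every sequence of $T=(RH)^k$ outcomes, TreeHedge satisfies*
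$$\frac{\mathsf{Cal}_T}{T}\le2\,\mathsf{Est}_k(\mathcal Y)+\sqrt{\frac{\log d}{2H}}+\frac2R.$$
*In particular, if $\mathsf{Est}_k(\mathcal Y)\le\epsilon/8$, then*
$$N(\mathcal P,\|\cdot\|,\epsilon)\le\frac5\epsilon\Big(\frac{90\log d}{\epsilon^3}\Big)^k.$$

**Corollary 3.2.** *If $\mathcal P\subset\mathbb R^n$ is any convex set of diameter at most $1$ with $\mathsf{Est}_k(\mathcal P)\le\epsilon/16$, then $N(\mathcal P,\|\cdot\|,\epsilon)\le(n/\epsilon)^{O(k)}$.*

**Theorem 3.3** (Trichotomy). *Fix $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ and $\epsilon\le1/9$. For all sufficiently large $d$:*

1. *If $\mathcal F$ has finite Littlestone dimension, then $N_{\mathcal F}(d,\epsilon)$ is bounded independently of $d$.*
2. *If $\mathcal F$ has VC dimension $v<\infty$ and infinite Littlestone dimension, then*
$$(\log d)^{\Omega(1/\epsilon)}\le N_{\mathcal F}(d,\epsilon)\le(\log d)^{O(v/\epsilon^2)}.$$
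3. *If $\mathcal F$ has infinite VC dimension, then $d/2\le N_{\mathcal F}(d,\epsilon)\le d^{O(1/\epsilon)}$.*

*Likewise, fix a real Banach space $X$ and $\epsilon\le1/36$. Then $N_X(d,\epsilon)$ is bounded if $X$ is superreflexive, is $(\log d)^{\Theta(1)}$ if $X$ has nontrivial Rademacher type but is not superreflexive, and is $d^{\Theta(1)}$ otherwise.*

TreeHedge reuses its forecasts with probabilities fixed in advance. Choosing these probabilities adaptively improves the exponent for thresholds.

**Theorem 3.4.** $N(\Delta_d,\|\cdot\|_K,\epsilon)\le(\log d/\epsilon)^{O(\epsilon^{-1}\log^2(1/\epsilon))}$.

For general VC classes, we leave open where the worst-case exponent lies between $v/\epsilon$ and $v/\epsilon^2$.

### 3.3 Outline of the proof of Theorem 3.1

**Step 1: From calibration to a single average.** Apart from wrap-around terms, $p_s$ receives mass $1/k$ on each segment $J_l(s)^+$. By convexity, its error is at most $F(q(s);\mu_1(s),\dots,\mu_k(s))$.

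**Step 2: Decoupling the scales.** The adversary chooses the targets after seeing $p_s$. However, a single target $\mu_J$ must serve all $H$ blocks in $J$. It is therefore a fixed comparator for Hedge, which gives the following lemma.

**Lemma 3.5** (Decoupling). *Suppose that changing one argument $z_l$ changes $F$ by at most $b$. For all targets, even adaptively chosen ones, Decouple satisfies*
$$\frac1T\sum_{s=1}^TF\big(q(s);\mu_1(s),\dots,\mu_k(s)\big)\le\sup_qF(q;q_1,\dots,q_k)+kb\sqrt{\frac{\log|\mathcal Z|}{2H}}.$$

**Step 3: Mean estimation.** In the expression $F(q;q_1,\dots,q_k)$, the samples are independent and $p(q)$ is exactly the expectation of their average. Lemma 2.1 finishes the proof.

The details are in Appendix C. For Theorem 3.4, we replace the plain sample mean by a reweighted mean whose error is $O(\log^2k/k)$. That proof is in Appendix D. Theorem 3.3 is proved in Appendix F.

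## 4 Lower bounds

We use the method of fresh tests, due to Zou [Zou26] and stated for general norms by Tang [Tan27].

**Lemma 4.1.** *Let $y_1,\dots,y_T\in\mathcal P$ and linear functionals $g_1,\dots,g_T$ be jointly random. Suppose that, for all $t,u$ and all vectors $\mu$,*
$$\mathbb E[g_t\mid y_1,\dots,y_{t-1}]=0,\qquad\langle g_t,y_u\rangle=\mathbf 1[u\ge t],\qquad|\langle g_t,\mu\rangle|\le\Lambda\|\mu\|.$$
*Then every forecaster has $\mathbb E\,\mathsf{Cal}_T\ge T/(2\Lambda)$. The norm may also be random, provided that the forecaster sees only the past outcomes.*

We construct such tests from nested random binary searches. Let $\mathcal I_v$ be the class of unions of at most $v$ intervals of $[d]$. Its VC dimension is at most $2v$.

**Theorem 4.2.** *We have $N(\Delta_d,\|\cdot\|,\epsilon)\ge\lfloor(\log_3d)/L\rfloor^L$ in each of the following cases:*

- *the norm is $\|\cdot\|_K$ and $L=\lfloor1/(9\epsilon)\rfloor$;*
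- *the norm is $\|\cdot\|_{\mathcal I_v}$ and $L=v\lfloor1/(5\epsilon)\rfloor$.*

This shows that the exponent in Theorem 3.1 is optimal up to a constant at every accuracy. Indeed, for the norm $9\epsilon\|\cdot\|_{\mathcal I_v}$, that theorem applies with $k=O(v)$, while $\lfloor(\log_3d)/v\rfloor^v$ rounds are necessary.

**Theorem 4.3.** *Fix any forecaster over $\Delta_d$ and any $T\le d/2$. For some ordering of $[d]$ and some outcome sequence, its expected calibration error in the Kolmogorov norm of that ordering is at least $T/8$.*

The proofs are in Appendix E.

## A Additional related work

**Trees and replay.** Running one regret minimizer at each time scale comes from TreeSwap [DDFG24, PR24], which [FGMS25] connected to calibration. Reusing a single forecast across many scales comes from [FM26], and our schedule is a block version of theirs. The new ingredients are the gains (3) and the decoupling lemma. The harmonic weights of [FM26] are optimal within a family of linear averaging algorithms. Theorems 3.1 and 4.3 show that this optimality does not extend to all forecasters.

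**Discrepancy and hedging.** Lemma D.1 adapts online thinning [DFGR19] and the linear feedback rule of the self-balancing walk [ALS21]. The last step of Appendix D is a standard forecast-hedging argument [FH21].

**Trichotomies.** The same two dimensions determine three regimes for a different problem, transductive online classification [HMS23].

## B Proofs of preliminary results

*Proof of Lemma 2.1.* Generate $k$ i.i.d. samples from $\frac1k\sum_lq_l$ by first choosing $k$ uniform indices in $[k]$. Let $n_l$ count the occurrences of $l$. For its $i$th occurrence, use an independent sample $z_{l,i}\sim q_l$. The centered sum is
$$Z=\sum_l\sum_{i\le n_l}(z_{l,i}-\bar q_l)+\sum_l(n_l-1)\bar q_l.$$
Since $\mathbb En_l=1$,
$$\mathbb E[Z\mid z_{1,1},\dots,z_{k,1}]=\big(1-(1-1/k)^k\big)\sum_l(z_{l,1}-\bar q_l).$$
The coefficient exceeds $1/2$, and $\mathbb E\|Z\|\le k\,\mathsf{Est}_k(\mathcal Y)$. Jensen's inequality gives the claim. ∎

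## C Proof of Theorem 3.1

*Proof of Lemma 3.5.* For $0\le l\le k$, define
$$\Phi_l(s)=F\big(q(s);\mu_1(s),\dots,\mu_l(s),q_{l+1}(s),\dots,q_k(s)\big).$$
Fix a level-$l$ segment $J$ and a level-$(l-1)$ block $B\subseteq J$. On $B$ we have $\mu_l(s)=\mu_J$ and $q_l(s)=q_B$. Hence (3) gives
$$\mathbb E_{\mu_J}g_B=\frac1{|B|}\sum_{s\in B}\Phi_l(s),\qquad\mathbb E_{q_B}g_B=\frac1{|B|}\sum_{s\in B}\Phi_{l-1}(s).$$
Each $g_B$ has range of length at most $b$. Applying (2) to the $H$ blocks of $J$, we get
$$\sum_{s\in J}\big(\Phi_l(s)-\Phi_{l-1}(s)\big)\le|J|\,b\sqrt{\frac{\log|\mathcal Z|}{2H}}.$$
Sum over all segments at all levels. The left side telescopes to $\sum_s(\Phi_k(s)-\Phi_0(s))$, and $\Phi_0(s)\le\sup_qF(q;q_1,\dots,q_k)$. ∎

*Proof of Theorem 3.1.* Define the ideal weights
$$a_{s,t}=\frac1k\sum_{l=1}^k\frac{\mathbf 1[t\in J_l(s)^+]}{|J_l(s)|}.$$
The actual weight of $p_s$ in round $t$ is obtained by deleting the terms in which $J_l(s)$ wraps around. Over all $s$ and $t$, the deleted mass is $T/R$. The same mass is placed on $p_0$. Since $\mathcal P$ has diameter at most $1$,
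$$\mathsf{Cal}_T\le\sum_{s=1}^T\Big\|\sum_ta_{s,t}(y_t-p_s)\Big\|+\frac{2T}R.$$
By the choice of targets and Jensen's inequality,
$$\Big\|\sum_ta_{s,t}(y_t-p_s)\Big\|=\Big\|\frac1k\sum_l\bar\mu_l(s)-p_s\Big\|\le F\big(q(s);\mu_1(s),\dots,\mu_k(s)\big).$$
Lemma 3.5 applies with $b=1/k$, and Lemma 2.1 bounds its supremum by $2\,\mathsf{Est}_k(\mathcal Y)$. This proves the first claim.

For the second, take $H=\lceil8\log d/\epsilon^2\rceil$ and $R=\lceil8/\epsilon\rceil$. Then $RH\le90\log d/\epsilon^3$, and the average error is at most $3\epsilon/4$. Now apply (1). ∎

*Proof of Corollary 3.2.* A volume argument gives an $\epsilon/2$-net $\mathcal Y\subseteq\mathcal P$ with $|\mathcal Y|\le(1+4/\epsilon)^n$. Rounding the outcomes to $\mathcal Y$ changes the calibration error by at most $\epsilon T/2$. Apply Theorem 3.1 at accuracy $\epsilon/2$. ∎

## D Proof of Theorem 3.4

### D.1 Reweighting independent samples

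**Lemma D.1.** *Let $k\ge3$, let $q_1,\dots,q_k\in\Delta(\Delta_d)$, and put $p=p(q)$. There are functions $w_l=w_l(q;z_1,\dots,z_l)\in[0,2]$ such that, for independent $z_l\sim q_l$:*

*(a) $\mathbb E\big\|\frac1k\sum_lw_l(z_l-p)\big\|_K=O(\log^2k/k)$;*

*(b) $|\mathbb E\,w_l(q;z_1,\dots,z_{l-1},z)-1|\le1/k$ for every $l$ and every fixed $z\in\Delta_d$.*

*Proof.* Consider the $j/k$-quantiles of $p$ for $j\in[k]$. These points and the gaps around them partition $[d]$ into at most $2k+1$ consecutive cells. Each cell is a singleton or has $p$-mass at most $1/k$.

Pad with empty cells, and place the cells at the leaves of a complete binary tree with $r=\lceil\log_2(2k+1)\rceil+1$ generations. Each node represents an interval $I$. Define the linear map $\Psi(z)=r^{-1/2}(z(I))_I$. Then $\|\Psi(z)\|_2\le1$ on $\Delta_d$. Every initial union $U$ of cells is a disjoint union of at most $r$ nodes. Therefore $z(U)=\langle u_U,\Psi(z)\rangle$ for some $u_U$ with $\|u_U\|_2\le r$.

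Let $\eta=1/(4\log k)$, $v_l=\Psi(z_l)$, and $S_0=0$. Define
$$\widetilde w_l=1-\eta\langle S_{l-1},v_l\rangle,\qquad S_l=S_{l-1}+\widetilde w_lv_l-\mathbb Ev_l=(\mathrm{Id}-\eta v_lv_l^\top)S_{l-1}+v_l-\mathbb Ev_l.$$
Let $w_l$ be $\widetilde w_l$ clipped to $[0,2]$. Since $v_l$ is independent of $S_{l-1}$, induction gives $\mathbb ES_l=0$. We claim that
$$\mathbb Ee^{\langle\lambda,S_l\rangle}\le e^{\|\lambda\|_2^2/\eta}\qquad\text{whenever }\|\lambda\|_2\le1/2.\tag{4}$$

To prove this, put $\xi=\langle\lambda,v_l\rangle\in[-\frac12,\frac12]$. Then $\|(\mathrm{Id}-\eta v_lv_l^\top)\lambda\|_2^2\le\|\lambda\|_2^2-\eta\xi^2$. Conditioning on $v_l$ and applying the induction hypothesis gives
$$\mathbb Ee^{\langle\lambda,S_l\rangle}\le e^{\|\lambda\|_2^2/\eta}\,e^{-\mathbb E\xi}\,\mathbb Ee^{\xi-\xi^2}.$$
Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the last factor is at most $1+\mathbb E\xi\le e^{\mathbb E\xi}$. This proves (4).

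Fix $z$ and put $Y=\eta\langle S_{l-1},\Psi(z)\rangle$. The unclipped weight $1-Y$ has mean $1$. By (4) with $\lambda=\pm\Psi(z)/2$, the expected amount clipped is
$$\mathbb E(|Y|-1)_+\le2\eta\,\mathbb Ee^{(|Y|-1)/(2\eta)}\le4\eta\,e^{-1/(4\eta)}\le1/k.$$
This proves (b). It also gives $\mathbb E\sum_l|w_l-\widetilde w_l|\le1$.

For (a), let $M=\max_U|\langle u_U,S_k\rangle|$. Applying (4) with $\lambda=\pm u_U/(2r)$, we obtain
$$\mathbb EM\le2r\Big(\log(4k+2)+\frac1{4\eta}\Big)=O(\log^2k).$$
Since $S_k=\Psi(\sum_l\widetilde w_lz_l-kp)$, we have $|\sum_l\widetilde w_lz_l(U)-kp(U)|\le M$ for each $U$. Taking $U=[d]$ gives $|\sum_l\widetilde w_l-k|\le M$. Hence
$$\Big|\sum_lw_l(z_l-p)(U)\Big|\le2M+\sum_l|w_l-\widetilde w_l|.$$

Any other initial interval lies between two consecutive sets $U$, the smaller possibly empty, whose $p$-masses differ by at most $1/k$. The weights are nonnegative, so passing to such an interval adds at most $\frac1k\sum_lw_l\le2$. Thus $\mathbb E\|\sum_lw_l(z_l-p)\|_K\le2\,\mathbb EM+3$. ∎

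### D.2 The forecaster

There are two obstacles to using these weights. In each round, the weights of all stored forecasts must sum to at most $1$. Also, they must be chosen before the outcome is seen. We handle the first by adding a sign to each target, and the second by using a proxy for the outcome.

Let $\mathcal Y\subset\Delta_d$ consist of the uniform distributions on multisets of $k$ points. By taking quantiles, $\mathcal Y$ is a $1/k$-net in $\|\cdot\|_K$. Moreover, $d\le|\mathcal Y|\le d^k$. Set
$$\mathcal Z=\mathcal Y\times\{\pm1\},\qquad R=k,\qquad H=\lceil k^4\log|\mathcal Z|\rceil,\qquad T=(RH)^k.$$
Before seeing $y_t$, the forecaster chooses a proxy $\pi_t\in\Delta(\mathcal Y)$, specified in Step 3. Define $\pi_J^+$ from these proxies as in Section 3.1.

**Step 1: Ideal weights.** Run Decouple with
$$F\big(q;(z_1,\sigma_1),\dots,(z_k,\sigma_k)\big)=\Big\|\frac1k\sum_lw_l(z_l-p(q))\Big\|_K+\frac1k\sum_l\sigma_l(w_l-1).$$
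Here $w_l$ and $p(q)$ are computed from the $\mathcal Y$-marginals of $q$. Store $p_s=p(q(s))$.

For a level-$l$ segment $J$ and $s\in J$, define
$$W_l(s,z)=\mathbb E\,w_l(q(s);z_1,\dots,z_{l-1},z),\qquad D_J(z)=\frac1{|J|}\sum_{s\in J}W_l(s,z),$$
where the $z_j\sim\pi^+_{J_j(s)}$ are independent. Both functions are known by the end of $J$. Let the target $\mu_J$ be the law of $(z,\operatorname{sign}(D_J(z)-1))$ for $z\sim\pi_J^+$, with $\operatorname{sign}0=1$. It is known by the end of the level-$l$ block, as required.

Put
$$a_{s,t}(z)=\frac1k\sum_l\frac{\mathbf 1[t\in J_l(s)^+]}{|J_l(s)|}\,W_l(s,z),$$
$$E_1=\sum_s\Big\|\sum_t\mathbb E_{z\sim\pi_t}\big[a_{s,t}(z)(z-p_s)\big]\Big\|_K,\qquad E_2=\frac1k\sum_J|J|\;\mathbb E_{z\sim\pi_J^+}|D_J(z)-1|,$$
where $J$ ranges over the segments of all levels.

In $\sum_sF(q(s);\mu_1(s),\dots,\mu_k(s))$, the norm terms total at least $E_1$ by Jensen's inequality. The sign terms total exactly $E_2$.

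Under a product $q_1\times\dots\times q_k$, the pair $(z_l,\sigma_l)$ is independent of $z_1,\dots,z_{l-1}$. Lemma D.1 therefore gives $F(q;q_1,\dots,q_k)=O(\log^2k/k)$. Since $F$ takes values in $[-1,3]$, Lemma 3.5 applies with $b=4$ and yields
$$E_1+E_2=O(T\log^2k/k).\tag{5}$$

**Step 2: Feasible weights.** Obtain $a'_{s,t}(z)$ from $a_{s,t}(z)$ by deleting the wrap-around terms and dividing each remaining level-$l$ term by $\max\{1,D_{J_l(s)}(z)\}$. These functions are known before round $t$, and $\sum_sa'_{s,t}(z)\le1$.

In round $t$, play $p_s$ with probability $\mathbb E_{z\sim\pi_t}a'_{s,t}(z)$, and play $p_0$ with the remaining probability.

Wrap-around deletes mass at most $2T/R$ and sends mass $T/R$ to $p_0$. All other deleted mass comes from the terms $(D_J-1)_+$, and all other mass on $p_0$ comes from the terms $(1-D_J)_+$. Together these are at most $E_2$. Writing
$$r_{s,t}=\mathbb E_{z\sim\pi_t}\big[a'_{s,t}(z)(y_t-z)\big],$$
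we conclude that
$$\mathsf{Cal}_T\le E_1+E_2+\frac{3T}R+\sum_s\Big\|\sum_tr_{s,t}\Big\|_K.\tag{6}$$

**Step 3: Choosing the proxies.** For each $s$, run Hedge over the $2d$ tests $f=\pm\mathbf 1_{[1,\theta]}$, with gains $\langle f,r_{s,t}\rangle$. Let $f_{s,t}$ be its mean test before round $t$.

The segments $J_l(s)^+$ are disjoint, and each has length at least $H$. On the $l$th of them, $\|r_{s,t}\|_K\le2/(k|J_l(s)|)$. Elsewhere $r_{s,t}=0$. Hence (2) applies with $V=16/H$, giving
$$\Big\|\sum_tr_{s,t}\Big\|_K\le\sum_t\langle f_{s,t},r_{s,t}\rangle+\sqrt{8\log(2d)/H}.\tag{7}$$

The functional $G_t(z)=\sum_sa'_{s,t}(z)f_{s,t}$ is known before round $t$ and has dual norm at most $1$. For each $y\in\Delta_d$, a nearest $z\in\mathcal Y$ satisfies $\langle G_t(z),y-z\rangle\le1/k$. This expression is affine in $y$. By the minimax theorem, we can choose $\pi_t\in\Delta(\mathcal Y)$ so that
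$$\mathbb E_{z\sim\pi_t}\langle G_t(z),y-z\rangle\le1/k\qquad\text{for all }y\in\Delta_d.$$
With this choice, $\sum_s\langle f_{s,t},r_{s,t}\rangle\le1/k$ in every round.

Combining (5), (6), and (7) gives $\mathsf{Cal}_T=O(T\log^2k/k)$ for $T=(k\log d)^{O(k)}$. Take $k=\lceil C\epsilon^{-1}\log^2(1/\epsilon)\rceil$ for a sufficiently large constant $C$, and apply (1). ∎

## E Proofs for Section 4

*Proof of Lemma 4.1.* Fix a forecast $p$ of total weight $m=\sum_t\mathbf x_t(p)>0$. Testing its error with $\frac1m\sum_t\mathbf x_t(p)g_t$ gives
$$\Lambda\Big\|\sum_u\mathbf x_u(p)(y_u-p)\Big\|\ge\frac1m\sum_{t\le u}\mathbf x_t(p)\mathbf x_u(p)-\sum_t\mathbf x_t(p)\langle g_t,p\rangle.$$
The first term on the right is at least $m/2$. Summing over $p$,
$$\Lambda\,\mathsf{Cal}_T\ge T/2-\sum_t\langle g_t,\bar{\mathbf x}_t\rangle.$$
The mean $\bar{\mathbf x}_t$ depends only on earlier outcomes and independent private randomness. The last sum therefore has expectation zero. ∎

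*Proof of Theorem 4.2.* Let $H=\lfloor(\log_3d)/L\rfloor$. We may assume $H\ge2$. Identify the first $3^{HL}$ outcomes with $\{0,1,2\}^{HL}$ in lexicographic order. The strings with a given prefix form an interval.

For each $a\in\bigcup_{l<L}[H]^l$, draw an independent uniform string $\sigma^a\in\{0,2\}^H$. For $i\in[H]$, let $\omega(a,i)$ be the word of length $H$ consisting of $\sigma^a_1,\dots,\sigma^a_{i-1}$ followed by ones. For $h\in[H]^L$, define the concatenation
$$x_h=\omega(\varnothing,h_1)\,\omega(h_{<2},h_2)\cdots\omega(h_{<L},h_L).$$

The string $x_h$ has a $1$ at position $(l-1)H+h_l$. The strings that first differ from $x_h$ at this position form two intervals. Let $A_l$ be the one whose letter there is $\sigma^{h_{<l}}_{h_l}$, and let $B_l$ be the other. Define
$$g_h=\sum_{l=1}^L(\mathbf 1_{A_l}-\mathbf 1_{B_l}).$$
These $2L$ intervals are disjoint.

Suppose that $h'$ first differs from $h$ in coordinate $j$. Then $x_{h'}$ first differs from $x_h$ at position $(j-1)H+\min\{h_j,h'_j\}$. If $h'_j>h_j$, then $x_{h'}\in A_j$. If $h'_j<h_j$, then $x_{h'}$ lies in none of the intervals, and neither does $x_h$. Thus $g_h(x_{h'})=\mathbf 1[h'>h]$.

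Flipping the $L$ letters $\sigma^{h_{<l}}_{h_l}$ changes the sign of $g_h$ and leaves every $x_{h'}$ with $h'\le h$ unchanged. Hence $g_h$ has mean zero given those strings.

List $[H]^L$ lexicographically as $h^1,h^2,\dots$. In round $t<H^L$, use the point mass at $x_{h^{t+1}}$ as the outcome and $g_{h^t}$ as the test. Lemma 4.1 applies with $\Lambda=4L$ for $\|\cdot\|_K$, and with $\Lambda=2L/v$ for $\|\cdot\|_{\mathcal I_v}$. In both cases $1/(2\Lambda)>\epsilon$, so no $T<H^L$ suffices. ∎

*Proof of Theorem 4.3.* Choose a uniformly random ordering $x_1,\dots,x_d$, and let $y_t$ be the point mass at $x_t$. Put
$$g_t=\mathbf 1_{\{x_t,\dots,x_T\}}-\mathbf 1_{\{x_{T+1},\dots,x_{2T-t+1}\}}.$$
Given $x_1,\dots,x_{t-1}$, the two sets are exchangeable, so $g_t$ has mean zero. Both are intervals in the chosen ordering. Lemma 4.1 applies with $\Lambda=4$. Some ordering has error at least the average. ∎

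## F Proof of Theorem 3.3

**The bounded case.** We recall the TreeCal argument of [FGMS25] in martingale form. Suppose that every $\mathcal P$-valued martingale satisfies
$$\sum_{l=1}^L\mathbb E\|M_l-M_{l-1}\|\le\delta L.\tag{8}$$
Arrange $H^L$ rounds as the leaves of an $H$-ary tree. Each non-root node forecasts the average outcome of its preceding sibling, and first children forecast arbitrarily. In each round, play uniformly over the $L$ non-root nodes containing it.

The node averages along a uniformly random path form a martingale. Comparing each pair of adjacent siblings through their parent bounds the average calibration error by $2\delta+1/H$. By (1), it suffices to prove (8) with $\delta\to0$ as $L\to\infty$, uniformly in $d$.

For $\mathcal P=\Delta(S)$, choose adapted tests $f_l\in\pm\mathcal F$ attaining $\|M_l-M_{l-1}\|_{\mathcal F}$. Write $\mathbb E_{l-1}$ for conditional expectation at step $l-1$. The left side of (8) equals
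$$\mathbb E\Big\langle\sum_l(f_l-\mathbb E_{l-1}f_l),\,M_L\Big\rangle\le\mathbb E\max_{x\in S}\sum_l\big(f_l(x)-\mathbb E_{l-1}f_l(x)\big).$$
By sequential symmetrization [RST15], the right side is at most twice the unnormalized sequential Rademacher complexity of the dual class. The signs in $\pm\mathcal F$ are absorbed into the Rademacher variables. That complexity is $O(\sqrt{\ell^*L})$, where $\ell^*$ is the dual Littlestone dimension [ABD+21].

By the Shelah–Hodges theorem [ALMM19, Theorem 3], a class has infinite Littlestone dimension exactly when it contains thresholds on arbitrarily many points. This condition is self-dual. Hence $\ell^*<\infty$ in case 1, and (8) follows.

**The polylogarithmic case.** The VC inequality gives $\mathsf{Est}_k=O(\sqrt{v/k})$ for the set of point masses [Ver18, Section 8.3]. Theorem 3.1 gives the upper bound. By the Shelah–Hodges theorem, $\|\cdot\|_{\mathcal F}\ge\|\cdot\|_K$ on some ordered set of $d$ points. Theorem 4.2 gives the lower bound.

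**The polynomial case.** The forecaster of [FM26] achieves $\ell_1$-calibration on $\Delta_d$ for all $T\ge d^{O(1/\epsilon)}$, and $\|\cdot\|_{\mathcal F}\le\|\cdot\|_1$. On a shattered set, $\|\cdot\|_{\mathcal F}$ dominates the Kolmogorov norm of every ordering. Theorem 4.3 gives the lower bound.

**Banach spaces.** We use four classical facts, due to James and Pisier (see [Pis16]).

- A superreflexive space has martingale cotype $q$ for some $q<\infty$. This gives (8) with $\delta=O_X(L^{-1/q})$.
- A space of Rademacher type $p>1$ has $\mathsf{Est}_k=O_X(k^{1/p-1})$ on its unit ball. Theorem 3.1 gives the polylogarithmic upper bound.
- If $X$ is not superreflexive, then for every $d$ there are vectors $x_j$ and functionals $f_i$ of norm at most $1$ with $f_i(x_j)=\frac12\mathbf 1[i\le j]$ for $i,j\in[d]$. The hull of the $x_j/2$ is a simplex on which distances are at least a quarter of the Kolmogorov distances. Apply Theorem 4.2 at accuracy $4\epsilon$.
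- If $X$ has trivial type, then for every $d$ it contains unit vectors with $\|\sum_{j\le d}\mu_jx_j\|\ge\frac12\|\mu\|_1$. Apply Theorem 4.3 to the hull of the $x_j/2$.

Finally, in any space, we can lift the outcomes to $\Delta_d$ and use [FM26] to get the polynomial upper bound. ∎

## G Pure calibration and running time

**Sampled forecasts.** Suppose that a single forecast is drawn from $\mathbf x_t$ after $y_t$ is fixed, and that error is measured on the drawn forecasts. Our lower bounds still apply, since they allow randomized forecasters and use oblivious adversaries.

For the upper bound in the norm $\|\cdot\|_{\mathcal F}$ on $\Delta_d$, we repeat each step $m$ times, as in [Pen25, FGMS25]. TreeHedge receives the average of the $m$ outcomes.

For a label $s\ge1$ and a test $f\in\pm\mathcal F$, the sampling error is a martingale with increments bounded by $1$ and total conditional variance at most $m$. Its moment generating function is therefore at most $e^{\lambda^2m}$ for $0\le\lambda\le1$. If $m\ge\log(2|\mathcal F|)$, its expected maximum over $f$ is at most $2\sqrt{m\log(2|\mathcal F|)}$. The forecast $p_0$ has already been charged its full expected mass.

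Taking $m=\lceil4\log(2|\mathcal F|)/\epsilon^2\rceil$ thus adds at most $\epsilon$ to the average error. By Sauer's lemma, $\log|\mathcal F|\le v\log(d+1)$. So $(\log d/\epsilon)^{O(v/\epsilon^2)}$ rounds also suffice for sampled forecasts.

**Running time.** Evaluating (3) directly takes $d^k\,\mathrm{poly}(d,T)$ arithmetic operations and norm evaluations. In Kolmogorov distance, with each outcome given as a point of $[d]$, TreeHedge can be made polylogarithmic in $d$ as follows.

The function $z\mapsto\|a+\delta_z/k\|_K$ on $[d]$ is the maximum of a nondecreasing and a nonincreasing function. Its range has length at most $1/k$, so its total variation is at most $2/k$. The same bound on variation holds for each gain $g_B$.

Replace each output of Hedge by the uniform distribution on its $n$ quantiles, where $n=O(1/\epsilon)$. This adds at most $2/(kn)$ per level in Lemma 3.5, and hence $2/n$ in total. All gains and Hedge weights are then constant between the $O(nT)$ observed or generated points. The algorithm uses $(nT)^{O(k)}$ real-arithmetic operations, which is $\mathrm{polylog}(d)$ for each fixed $\epsilon$.
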